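\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pol}{^{\circ}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cone}{cone}

\title{Sharp high-dimensional limits of polyhedral outer approximations of the copositive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

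\begin{document}
\maketitle

\begin{abstract}
The augmented Lagrangian method of Fukuda, G\'omez, Haeser and Mito replaces the cone of $m\times m$ copositive matrices by Y{\i}ld{\i}r{\i}m's polyhedral outer approximations. We determine how much can be gained, for large $m$, by any other choice of valid linear inequalities without auxiliary variables. The error of an approximation is the largest Frobenius distance from one of its unit-norm elements to the copositive cone. As $m\to\infty$ with $r=o(m)$, level $r$ of Y{\i}ld{\i}r{\i}m's hierarchy has error asymptotic to $(1+r^2/m)^{-1/2}$, while the best error attainable with the same number of inequalities is asymptotic to $(1+r/\sqrt m)^{-1}$. Thus the largest asymptotic gain in this range is a factor $\sqrt2$, attained at $r\sim\sqrt m$. For every fixed $\varepsilon\in(0,1)$, the least number of inequalities giving error at most $\varepsilon$ is $\exp\big((\frac12+o(1))(\frac1\varepsilon-1)\sqrt m\ln m\big)$. The lower bounds remain valid when each inequality is replaced by exact copositivity on a subspace of dimension $o(\sqrt m\ln m)$.
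\end{abstract}

\noindent\textbf{AMS classification:} 90C25; 52A27; 15B48; 90C30

\section{Introduction}

We consider optimization problems with a copositivity constraint,
\begin{equation}\label{prob:ncp}
\begin{aligned}
&\underset{x\in\R^n}{\text{Minimize}} && f(x),\\
&\text{subject to} && g(x)\in\CC^m,
\end{aligned}
\tag{NCP}
\end{equation}
where $f$ and $g$ are smooth, $g$ takes values in the space $\SC^m$ of real symmetric matrices of order $m\geq2$, and
\[
\CC^m\doteq\{Y\in\SC^m : v^TYv\geq0 \text{ for all } v\in\R^m_+\}.
\]
Membership in $\CC^m$ is co-NP-complete \cite{MK}, so algorithms usually work with a simpler cone.

Fukuda et al.~\cite{FGHM} designed an augmented Lagrangian method that accesses the constraint only through Frobenius projections onto approximating cones. Their convergence theory rests on the convergence of these projections to the exact one \cite[Lemma 2.2]{FGHM}. Their implementation takes the inequalities $d^TYd\geq0$ from the rational grid of Y{\i}ld{\i}r{\i}m~\cite{Yil}, a fixed number at a time and in a prescribed order. The theory gives no rate, and it would allow any other convergent family of valid inequalities. This raises two questions: how accurate is the grid in the norm that the method uses, and how much better could another family be?

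The classical accuracy results for the grid concern a different quantity. Level $r$ minimizes a quadratic form over the simplex to within $1/(r+2)$ times its range, for every $m$ \cite{BdK,Nes,Yil}. Polynomially many inequalities therefore give any fixed accuracy in that sense. We use the largest Frobenius distance from a unit-norm element of the approximation to the true cone. Blekherman et al.~\cite{BDMS} studied this error for sparse approximations of the positive semidefinite cone. For that cone, with a trace normalization, Fawzi~\cite{Faw} and Song and Parrilo~\cite{SP} proved superpolynomial lower bounds for polyhedral approximations and for approximations by small semidefinite blocks; see also Braun et al.~\cite{BFPS} for the correlation polytope. For the related set of separable states, any fixed Frobenius accuracy is attainable in polynomial time \cite{JWX,Mal}, but there the error is measured relative to the trace, which is a weaker requirement. We know of no earlier bound, in the present measure, for arbitrary polyhedral outer approximations of $\CC^m$ in high dimension.

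We answer both questions, with sharp constants, as $m\to\infty$ and $r=o(m)$:
\begin{enumerate}
\item Level $r$ of the grid has error $(1+o(1))(1+r^2/m)^{-1/2}$ (Theorem~\ref{thm:grid});
\item The same number of inequalities, chosen differently, gives error $(1+o(1))(1+r/\sqrt m)^{-1}$ (Theorems~\ref{thm:better} and~\ref{thm:main});
\item No outer approximation with that many inequalities does asymptotically better (Theorems~\ref{thm:lower} and~\ref{thm:main}).
\end{enumerate}
The third item is the main one. It implies that every outer approximation with $\exp(o(\sqrt m\ln m))$ inequalities has error $1-o(1)$, which is asymptotically the error of imposing no constraint at all. We also show that the grid is optimal up to an absolute constant factor for all $m\geq2$ and $r\leq2^m$ (Proposition~\ref{prop:large}).

These are worst-case statements about cones described by inequalities in $\SC^m$. They do not cover extended formulations. Their consequences for algorithms apply to cones fixed in advance, as in \cite{FGHM}, and not to cuts adapted to the instance, as in \cite{BD}. They do not conflict with the experiments of \cite{FGHM}, where $m\leq5$.

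\subsection{Notations}

\begin{itemize}
\item $\N=\{0,1,\dots\}$, $\one$ is the all-ones vector, $J\doteq\one\one^T$, and $\Delta_m\doteq\{d\in\R^m_+:\one^Td=1\}$;
\item $\|v\|$ and $\|v\|_1$ are the Euclidean and $\ell_1$ norms of a vector;
\item $\langle X,Y\rangle\doteq\tr(XY)$, and $\|X\|_F$ and $\|X\|_{\rm op}$ are the Frobenius and spectral norms. Distances and projections $\Pi$ in $\SC^m$ refer to $\|\cdot\|_F$;
\item $\K^*$ and $\K\pol=-\K^*$ are the dual and polar cones of $\K$. In particular, $(\CC^m)^*=\cone\{vv^T:v\in\R^m_+\}$ is the cone of completely positive matrices;
\item $\K(V)\doteq\{Y\in\SC^m:v^TYv\geq0\text{ for all }v\in V\}$, for $V\subseteq\R^m_+$;
\item $a\sim b$ means $a/b\to1$. Limits are taken along any sequence of orders $m\to\infty$;
\item A $\gamma$-net of a set is a subset within distance $\gamma$ of all its points. By the usual volume argument, a subset of a ball of radius $R$ in an $h$-dimensional normed space has a $\gamma$-net with at most $(1+2R/\gamma)^h$ points.
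\end{itemize}

\section{General framework}

\begin{definition}[Error of an outer approximation]
An \emph{outer approximation} is a closed convex cone $\K$ with $\CC^m\subseteq\K\subseteq\SC^m$. Its \emph{error} is
\[
\theta(\K)\doteq\max\{\dist(Y,\CC^m) : Y\in\K,\ \|Y\|_F\leq1\}\in[0,1].
\]
We write $\theta_m(N)$ for the infimum of $\theta(\K)$ over all outer approximations of the form $\K=\{Y:\langle A_j,Y\rangle\geq0,\ j=1,\dots,N\}$.
\end{definition}

The following elementary lemma gives a dual formula for the error and relates it to projections.

\begin{lemma}\label{lem:basic}
Let $\K$ be an outer approximation. Then:
\begin{enumerate}
\item We have
\begin{align*}
\theta(\K)&=\max\{-\langle X,Y\rangle: X\in(\CC^m)^*,\ Y\in\K,\ \|X\|_F\leq1,\ \|Y\|_F\leq1\}\\
&=\max\{\dist(X,\K^*):X\in(\CC^m)^*,\ \|X\|_F\leq1\};
\end{align*}
\item $\theta(\K)\leq\max_{\|Y\|_F\leq1}\|\Pi_{\K}(Y)-\Pi_{\CC^m}(Y)\|_F\leq\sqrt{\theta(\K)}$;
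\item If $\K$ is defined by $N$ linear inequalities, then $\K\supseteq\K(V)$ for some $V\subseteq\Delta_m$ with $|V|\leq m^2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Moreau's decomposition, every closed convex cone $\mathcal A$ satisfies
\[
\dist(Z,\mathcal A)=\max\{-\langle Z,Z'\rangle:Z'\in\mathcal A^*,\ \|Z'\|_F\leq1\}.
\]
Apply this with $\mathcal A=\CC^m$ and with $\mathcal A=\K^*$.

2. For the first inequality, restrict the maximum to $Y\in\K$. For the second, write $Y=A+Z=A'+Z'$ with $A=\Pi_\K(Y)$ and $A'=\Pi_{\CC^m}(Y)$. Since $\langle A,Z\rangle=\langle A',Z'\rangle=0$,
\[
\|A-A'\|_F^2=\langle A-A',Z'-Z\rangle=\langle A,Z'\rangle+\langle A',Z\rangle.
\]
The first term is at most $\theta(\K)$ by item 1. The second is nonpositive because $A'\in\K$ and $Z\in\K\pol$.

3. Each $A_j$ belongs to $(\CC^m)^*$. By Carath\'eodory's theorem, it is a nonnegative combination of at most $m^2$ matrices $dd^T$ with $d\in\Delta_m$. Let $V$ collect these vectors.
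\end{proof}

\subsection{The role of the error in the augmented Lagrangian method}

At iteration $k$, Algorithm 1 of \cite{FGHM} has a cone $\K^k$, a penalty parameter $\rho_k>0$ and a multiplier estimate $\widehat\mu^k$. It computes an approximate stationary point $x^k$ of
\begin{equation}\label{eq:sub}
f(x)+\frac{\rho_k}{2}\left\|\Pi_{(\K^k)\pol}\left(g(x)+\widehat\mu^k/\rho_k\right)\right\|_F^2,
\end{equation}
sets $\mu^k\doteq\rho_k\Pi_{(\K^k)\pol}(g(x^k)+\widehat\mu^k/\rho_k)$, and obtains $\widehat\mu^{k+1}$ by projecting $\mu^k$ onto a fixed ball centered at the origin. Lemma~\ref{lem:basic} item 2 bounds the worst-case error of this update from both sides. The error also limits the progress of the iterates, even on strongly convex problems with a Slater point.

\begin{proposition}\label{prop:alg}
Let $\K^0,\dots,\K^k$ be outer approximations that together use at most $N$ linear inequalities. There is $Y\in\SC^m$ with $\|Y\|_F\leq1$ and $\dist(Y,\CC^m)\geq\theta_m(N)$ having the following property. If the method is applied to $f(x)=\frac12\|x-Y\|_F^2$ and $g(x)=x$, $x\in\SC^m$, with $\widehat\mu^0=0$ and exact minimization of \eqref{eq:sub}, then $x^0=\dots=x^k=Y$, for all penalty parameters.
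\end{proposition}

\begin{proof}
Let $Y$ attain the error of $\K^0\cap\dots\cap\K^k$. If $j\leq k$ and $\widehat\mu^j=0$, the function \eqref{eq:sub} of iteration $j$ is nonnegative and vanishes exactly at $Y$. Hence $x^j=Y$ and $\mu^j=\widehat\mu^{j+1}=0$. The claim follows by induction.
\end{proof}

\section{Two polyhedral approximations of the cone of copositive matrices}

\subsection{The rational grid}

For $r\in\N$, Y{\i}ld{\i}r{\i}m's approximation \cite{Yil} is $\OC^m_r\doteq\K(\delta^m_r)$, where
\[
\delta^m_r\doteq\{d\in\Delta_m: jd\in\N^m\text{ for some }j\in\{2,\dots,r+2\}\}.
\]
Let $\ell^m_r\doteq|\delta^m_r|$. With $s=r+2$, we have
\begin{equation}\label{eq:count}
\binom ms\leq\ell^m_r\leq\binom{m+s}{s},
\qquad\text{and hence}\qquad
\ln\ell^m_r\sim s\ln(m/s)\quad\text{if }r=o(m).
\end{equation}
The next lemma is the sampling argument behind the classical error bound for the grid; see \cite{Nes}.

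\begin{lemma}\label{lem:sample}
For every $X\in(\CC^m)^*$ and every integer $s\geq2$,
\[
X+\frac{\Diag(X\one)}{s-1}\in\cone\{ww^T:w\in\N^m,\ \one^Tw=s\}.
\]
Moreover, $\|\Diag(X\one)\|_F\leq\sqrt m\,\|X\|_F$.
\end{lemma}

\begin{proof}
For the first claim, linearity allows us to assume $X=xx^T$ with $x\in\Delta_m$. A multinomial vector $w$ with $s$ trials and probabilities $x$ has $\Ex[ww^T]=s(s-1)xx^T+s\Diag(x)$. The second claim is $\|X\one\|\leq\|X\|_F\|\one\|$.
\end{proof}

\begin{theorem}\label{thm:grid}
For all $m\geq2$ and $r\in\N$,
\[
\left(1-\frac{r+2}{m}\right)\sqrt{\frac{m}{m+(r+1)^2}}\ \leq\ \theta(\OC^m_r)\ \leq\ \sqrt{\frac{m}{m+(r+1)^2}}.
\]
\end{theorem}

\begin{proof}
Let $t\doteq\sqrt m/(r+1)$ and $\beta\doteq t^2/(1+t^2)$. Take $X\in(\CC^m)^*$ with $\|X\|_F\leq1$ and put $E\doteq\Diag(X\one)/(r+1)$. By Lemma~\ref{lem:sample}, $X+E\in(\OC^m_r)^*$ and $\|E\|_F\leq t$. Since $\langle X,E\rangle\geq0$,
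\[
\|X-(1-\beta)(X+E)\|_F^2\leq\beta^2+(1-\beta)^2t^2=\frac{t^2}{1+t^2}.
\]
Lemma~\ref{lem:basic} item 1 gives the upper bound.

Every $d\in\delta^m_r$ has at most $r+2$ nonzero entries, so $Y\doteq(r+2)I-J\in\OC^m_r$ by the Cauchy--Schwarz inequality. We have $-\langle J/m,Y\rangle=m-r-2$ and $\|Y\|_F^2=m(m+r(r+2))\leq m(m+(r+1)^2)$. The lower bound follows from the same item.
\end{proof}

For instance, $\OC^{100}_{12}$ is defined by more than $10^{16}$ inequalities and still has error greater than $1/2$.

\subsection{An improved approximation}

The grid pays about $\frac12\ln m$ in $\ln\ell^m_r$ for each sampled coordinate when $r$ is of order $\sqrt m$. Completely positive matrices of rank one can be approximated more cheaply, by sampling blocks of coordinates.

\begin{lemma}\label{lem:rankone}
For $m\geq3$, let $\gamma_m\doteq(\ln m)^{-1/4}$. There are finite sets $V_m\subseteq\R^m_+$ with $\ln|V_m|=o(\sqrt m\ln m)$ such that
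\[
\dist(ww^T,\K(V_m)^*)\leq3\gamma_m\|w\|^2\qquad\text{for every }w\in\R^m_+.
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_m$, $b\doteq\lceil\ln m\rceil$, $p\doteq\lceil m/b\rceil$ and $s\doteq\lceil\sqrt p/\gamma\rceil+1$. Split the coordinates into $p$ nonempty blocks of size at most $b$. For each block, take a $\gamma$-net of the nonnegative unit vectors supported on it, with at most $(3/\gamma)^b$ points. Let $V_m$ consist of all sums of $s$ net points, with repetitions allowed. Then
\[
\ln|V_m|\leq s\big(\ln p+b\ln(3/\gamma)\big)=O\big(\sqrt m\,(\ln m)^{3/4}\ln\ln m\big).
\]

Let $w\geq0$ be a unit vector, and let $\alpha\in\R^p_+$ list the norms of its blocks. Rounding the direction of each block gives an $m\times p$ matrix $U$, whose $j$th column is a net point of block $j$, such that $\|w-U\alpha\|\leq\gamma$. The columns of $U$ are orthonormal, so $\|U\alpha\|=\|\alpha\|=1$ and $\|ww^T-U\alpha\alpha^TU^T\|_F\leq2\gamma$.

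By Lemma~\ref{lem:sample} in dimension $p$, some $A\in\cone\{dd^T:d\in\N^p,\ \one^Td=s\}$ satisfies $\|A-\alpha\alpha^T\|_F\leq\sqrt p/(s-1)\leq\gamma$. Each of these vectors $d$ has $Ud\in V_m$. Thus $UAU^T$ belongs to $\K(V_m)^*$ and lies within $3\gamma$ of $ww^T$.
\end{proof}

\begin{theorem}\label{thm:better}
For all $m\geq3$ and $r\in\N$,
\[
\theta\big(\OC^m_r\cap\K(V_m)\big)\leq\frac{1+3\gamma_m}{1+(r+1)/\sqrt m}.
\]
\end{theorem}

\begin{proof}
Let $t\doteq\sqrt m/(r+1)$ and $\beta\doteq t/(1+t)$. Take $X\in(\CC^m)^*$ with $\|X\|_F=1$ and define
\[
w\doteq X\one,\qquad X_0\doteq\frac{ww^T}{\one^Tw},\qquad X_1\doteq X-X_0,\qquad E\doteq\frac{\Diag(w)}{r+1}.
\]
The Cauchy--Schwarz inequality for the form $X$ shows that $X_1$ is positive semidefinite. Therefore $\|X_0\|_F^2+\|X_1\|_F^2\leq1$ and $\langle X_1,E\rangle\geq0$. Also $\|X_0\|_F=\|w\|^2/\one^Tw\geq\|w\|/\sqrt m$, so $\|E\|_F\leq t\|X_0\|_F$.

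Put $Z\doteq(1-\beta)(X+E)+\beta X_0$. Since $(1-\beta)t=\beta$,
\[
\|X-Z\|_F^2=\|\beta X_1-(1-\beta)E\|_F^2\leq\beta^2\|X_1\|_F^2+\beta^2\|X_0\|_F^2\leq\beta^2.
\]
The dual of $\OC^m_r\cap\K(V_m)$ contains $X+E$ by Lemma~\ref{lem:sample}, and it contains a matrix within $3\gamma_m$ of $X_0$ by Lemma~\ref{lem:rankone}. Its distance from $X$ is thus at most $\beta+3\gamma_m\beta$. Lemma~\ref{lem:basic} item 1 completes the proof.
\end{proof}

\section{A matching lower bound}

We prove the lower bound for a class of cones that need not be polyhedral. Single inequalities $d^TYd\geq0$ correspond to $h=1$ below.

\begin{theorem}\label{thm:lower}
Let $s=s_m$ satisfy $\liminf s/\sqrt m>0$ and $s=o(m)$, and put $L\doteq\ln(m/s)$. For each $m$, let $V\subseteq\R^m_+$ be contained in a union of $N$ linear subspaces of dimension at most $h$, where
\[
\ln N\leq(1+o(1))sL\qquad\text{and}\qquad h=o(sL).
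\]
Then
\[
\theta(\K(V))\geq\frac{1-o(1)}{1+s/\sqrt m}.
\]
\end{theorem}

The matrix $(r+2)I-J$ of Theorem~\ref{thm:grid} is of no use here, since the single vector $\one$ cuts it off. We use a random matrix built from $m$ Gaussian points. Its quadratic form is negative on vectors concentrated on the points that lie far out in a common direction. A vector chosen before the points are drawn is very unlikely to be of this kind.

\subsection{A random matrix that satisfies the given inequalities}

Let $s$ and $L$ be as in Theorem~\ref{thm:lower}, so that $L\to\infty$ and $L=O(\ln m)$. Fix $\lambda>0$, $B>1$ and $\eta\in(0,1/2)$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on these three constants. Define
\[
\kappa\doteq\frac{1+\eta}{1-\eta},\qquad u\doteq e^{\kappa\lambda^2}-1,\qquad C\doteq\frac Bu,\qquad D\doteq\left\lceil\frac{4(1-\eta)^2L^2}{\lambda^2}\right\rceil,
\]
and
\[
F(t)\doteq\min\{B,e^{\lambda t-\lambda^2/2}\}.
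\]
The function $F$ is nondecreasing and $\lambda B$-Lipschitz, and $F(t+t')\leq e^{\lambda t'}F(t)$ for $t'\geq0$. If $\xi$ is a standard normal variable, then $\bar F\doteq\Ex F(\xi)\leq1$.

Let $z_1,\dots,z_m$ be independent standard Gaussian vectors in $\R^D$, and define $W\in\SC^m$ by
\[
W_{ab}\doteq F\big(z_a^Tz_b/\sqrt D\big).
\]
We call $d\in\Delta_m$ \emph{spread} if $\|d\|^2\leq C/s$. For a set $T$ of indices, we write $d(T)\doteq\sum_{a\in T}d_a$.

\begin{lemma}\label{lem:key}
Let $\mathcal D\subseteq\Delta_m$ be a nonrandom finite set with $|\mathcal D|\leq\exp((1+o(1))sL)$. With probability $1-o(1)$, every $d\in\mathcal D$ satisfies
\begin{equation}\label{eq:key}
d^TWd\leq1+\eta+us\|d\|^2.
\end{equation}
\end{lemma}

\begin{proof}
If $d$ is not spread, then $d^TWd\leq B<us\|d\|^2$. We may thus assume that all $d\in\mathcal D$ are spread. Every estimate below is uniform over spread vectors. Put
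\[
R_0\doteq\sqrt{(2+\eta)L},\qquad R\doteq\sqrt{(2+2\eta)L},\qquad\text{so that}\quad R^2/\sqrt D\leq\kappa\lambda.
\]
Steps 1 and 2 produce two events of probability $1-o(1)$. The remaining steps are deterministic.

\medskip\noindent
\emph{Step 1: Few points lie far out in any direction.} We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:half}
|\{a:v^Tz_a>R_0+1\}|\leq s/L\qquad\text{for every unit vector }v\in\R^D.
\end{equation}
For a fixed $v$, the number of indices with $v^Tz_a>R_0$ is binomial, with mean at most $me^{-R_0^2/2}=se^{-\eta L/2}$. By Chernoff's bound, for large $m$ it exceeds $s/L$ with probability at most
\[
\big(eLe^{-\eta L/2}\big)^{s/L}\leq e^{-s/L}.
\]
Take a union bound over a $(1/m)$-net of the unit sphere. The net has at most $(3m)^D=e^{O(\ln^3m)}$ points, and $\ln^3m=o(s/L)$. Also, Markov's inequality gives $\max_a\|z_a\|\leq m$ with probability at least $1-D/m$. In that case, moving $v$ to its nearest net point changes each $v^Tz_a$ by at most $1$. This proves \eqref{eq:half}.

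\medskip\noindent
\emph{Step 2: The points are a small shift of a typical configuration.} Fix a spread $d$. For $q=(q_1,\dots,q_m)\in(\R^D)^m$, put
\[
\Gamma_{ab}\doteq q_a^Tq_b/\sqrt D,\qquad H_{ab}\doteq\sqrt{d_ad_b}\,\big(F(\Gamma_{ab})-\bar F\big).
\]
Let $\mathcal A_d$ be the closed set of all $q$ such that
\begin{equation}\label{eq:typical}
\Big\|\sum_ad_aq_aq_a^T\Big\|_{\rm op}\leq2\qquad\text{and}\qquad\|H\|_{\rm op}\leq\frac{\eta}{4(1+u)}.
\end{equation}
We show that $\mathcal A_d$ has Gaussian measure $1-o(1)$. If $q$ is standard Gaussian, then
\[
\Ex\Big\|\sum_ad_aq_aq_a^T-I\Big\|_F^2=(D^2+D)\|d\|^2=o(1).
\]
Next, expand $\tr H^4$ as a sum over quadruples of indices. Those with a repeated index contribute at most $6B^4\|d\|^2=o(1)$. For distinct indices, say $1,2,3,4$, the vector $(\Gamma_{12},\Gamma_{23},\Gamma_{34},\Gamma_{41})$ is a normalized sum of $D$ independent, identically distributed, centered vectors with identity covariance. It converges in law to four independent standard normal variables. Since $F$ is bounded and continuous, the expected product of the four factors $F(\Gamma_{ab})-\bar F$ tends to zero. Hence $\Ex\|H\|_{\rm op}^4\leq\Ex\tr H^4=o(1)$, and Markov's inequality gives the assertion.

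The Gaussian isoperimetric inequality \cite{Bor} implies that a standard Gaussian vector is at distance greater than $t$ from a closed set of measure at least $1/2$ with probability at most $e^{-t^2/2}$. Apply it in $(\R^D)^m$ with $t^2=sR^2$, and note that $|\mathcal D|e^{-(1+\eta)sL}=o(1)$. With probability $1-o(1)$, every $d\in\mathcal D$ therefore admits a decomposition
\begin{equation}\label{eq:shift}
z_a=q_a+x_a\quad(a=1,\dots,m),\qquad q\in\mathcal A_d,\qquad\sum_a\|x_a\|^2\leq sR^2.
\end{equation}
From now on we assume \eqref{eq:half}, fix $d\in\mathcal D$, and fix such a decomposition.

\medskip\noindent
\emph{Step 3: Only boundedly many directions of the shift matter.} Let
\[
\Sigma\doteq\sum_{a:\,x_a\neq0}d_a\frac{x_ax_a^T}{\|x_a\|}.
\]
By \eqref{eq:shift}, $\tr\Sigma=\sum_ad_a\|x_a\|\leq\|d\|\sqrt s\,R\leq\sqrt C\,R$. Choose an integer $p$, independent of $m$, with $BC\kappa\lambda^2/\sqrt p\leq\eta/4$. For large $m$ we have $p\leq D$. Let $P$ be the orthogonal projection onto the span of $p$ leading eigenvectors of $\Sigma$. The other eigenvalues are at most $\tr\Sigma/p$, so $\|(I-P)\Sigma\|_F\leq\tr\Sigma/\sqrt p$. By the Cauchy--Schwarz inequality, summing over the nonzero $x_a$ and $x_b$,
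\begin{align*}
\sum_{a,b}d_ad_b|x_a^T(I-P)x_b|
&\leq\Big(\sum_{a,b}d_ad_b\|x_a\|\|x_b\|\Big)^{1/2}\Big(\sum_{a,b}d_ad_b\frac{(x_a^T(I-P)x_b)^2}{\|x_a\|\|x_b\|}\Big)^{1/2}\\
&=\tr\Sigma\cdot\|(I-P)\Sigma\|_F\leq\frac{CR^2}{\sqrt p}.
\end{align*}
The first condition in \eqref{eq:typical} gives
\[
\sum_{a,b}d_ad_b|x_a^Tq_b|\leq\sqrt2\sum_ad_a\|x_a\|\leq\sqrt{2C}\,R=o(\sqrt D).
\]
Expanding $z_a^Tz_b$ and using the Lipschitz constant of $F$, we obtain
\begin{equation}\label{eq:reduced}
d^TWd\leq\sum_{a,b}d_ad_b\,F\Big(\Gamma_{ab}+\frac{x_a^TPx_b}{\sqrt D}\Big)+\frac\eta4+o(1).
\end{equation}

\medskip\noindent
\emph{Step 4: Most projected shifts have length at most $R$.} Let $T\doteq\{a:\|Px_a\|>R\}$. We claim that $d(T)=o(1)$. The ratio $R_0/R$ is a constant less than $1$. Fix $\vartheta\in(R_0/R,1)$, so that $G\doteq\vartheta R-R_0-1\to\infty$. Take a $(1-\vartheta)$-net of the unit sphere of the range of $P$, with at most $(3/(1-\vartheta))^p=O(1)$ points.

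If $a\in T$, some net point $v$ has $v^Tx_a\geq\vartheta\|Px_a\|>\vartheta R$. Then either $v^Tz_a>R_0+1$ or $v^Tq_a<-G$. For each $v$, the indices of the first kind have weight at most $\|d\|\sqrt{s/L}\leq\sqrt{C/L}$, by \eqref{eq:half}. Those of the second kind have weight at most $2/G^2$, by \eqref{eq:typical}. Summing over the net proves the claim.

\medskip\noindent
\emph{Step 5: Conclusion.} Put $y_a\doteq\min\{1,\|Px_a\|/R\}$. By \eqref{eq:shift}, $\|y\|^2\leq s$. For $a,b\notin T$ we have $x_a^TPx_b/\sqrt D\leq\kappa\lambda y_ay_b$. Convexity gives $e^{\kappa\lambda^2t}\leq1+ut$ for $t\in[0,1]$, so for these indices
\[
F\Big(\Gamma_{ab}+\frac{x_a^TPx_b}{\sqrt D}\Big)\leq F(\Gamma_{ab})\,(1+uy_ay_b).
\]
The pairs meeting $T$ contribute at most $2Bd(T)=o(1)$ to \eqref{eq:reduced}. For every $w\in[0,1]^m$, the definition of $H$ yields
\[
\sum_{a,b}d_ad_bw_aw_bF(\Gamma_{ab})\leq(d^Tw)^2+\|H\|_{\rm op}.
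\]
Using this with $w=\one$ and with $w=y$, together with \eqref{eq:typical}, we get
\[
d^TWd\leq1+u(d^Ty)^2+\frac\eta2+o(1)\leq1+us\|d\|^2+\frac\eta2+o(1).
\]
This gives \eqref{eq:key} for large $m$.
\end{proof}

The general plan of testing a random matrix against all constraints by a union bound is standard, and is used for the semidefinite cone in \cite{SP}. The low-rank truncation of Step 3 is in the spirit of Frieze and Kannan~\cite{FK}. The bound on individual shifts in Step 4 is what permits an exponential function $F$, and this choice gives the sharp constant.

\subsection{A completely positive witness}

We now construct a completely positive matrix that is well aligned with $W$. It is a truncated Gaussian likelihood ratio.

\begin{lemma}\label{lem:witness}
There is a matrix $X\in(\CC^m)^*$, depending measurably on $z_1,\dots,z_m$, such that
\begin{align*}
\Ex\tr X&=o(m^2/s), & \Ex\langle X,J\rangle&\leq(1+o(1))m^2,\\
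\Ex\|X\|_F^2&\leq(e^{\lambda^2}+o(1))m^2, & \Ex\langle X,W\rangle&\geq(\Ex F(\xi+\lambda)-o(1))m^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $\tau\doteq\lambda/\sqrt D$, which tends to zero, and let $\omega$ have the normal law $\mathcal N(0,\tau I)$ on $\R^D$. The density of $\mathcal N(\omega,(1-\tau)I)$ with respect to $\mathcal N(0,I)$ is
\[
\phi_\omega(z)\doteq(1-\tau)^{-D/2}\exp\Big(\frac{\|z\|^2}{2}-\frac{\|z-\omega\|^2}{2(1-\tau)}\Big),
\]
and $\Ex_\omega\phi_\omega(z)=1$ for every $z$. Put $M\doteq e^{(1-\eta/2)L}$, so that $M=o(m/s)$ and $M^2=o(m)$. Let $\widetilde\phi_\omega(z)$ equal $\phi_\omega(z)$ if $\phi_\omega(z)\leq M$, and $0$ otherwise. Define
\[
X_{ab}\doteq\Ex_\omega\big[\widetilde\phi_\omega(z_a)\widetilde\phi_\omega(z_b)\big].
\]
This is an average of matrices $vv^T$ with $v\geq0$, so $X\in(\CC^m)^*$. Also $X_{aa}\leq M$. This proves the trace estimate and shows that the diagonal contributes $o(m^2)$ to the other three quantities.

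Let $\nu,\nu'$ be standard Gaussian vectors, independent of each other and of $\omega$, and put
\[
\zeta\doteq\omega+\sqrt{1-\tau}\,\nu,\qquad\zeta'\doteq\omega+\sqrt{1-\tau}\,\nu'.
\]
The pairs $(\zeta_i,\zeta'_i)$ are independent bivariate normal vectors with unit variances and correlation $\tau$. The density of $(\zeta,\zeta')$ with respect to the law of $(z_1,z_2)$ is $\psi(z_1,z_2)\doteq\Ex_\omega[\phi_\omega(z_1)\phi_\omega(z_2)]$. Since $0\leq X_{12}\leq\psi(z_1,z_2)$, Gaussian integration gives
\[
\Ex X_{12}\leq1,\qquad\Ex X_{12}^2\leq\Ex\psi(z_1,z_2)^2=(1-\tau^2)^{-D}\to e^{\lambda^2}.
\]
By symmetry, this proves the estimates for $\langle X,J\rangle$ and $\|X\|_F^2$.

For the last estimate, a change of measure yields
\[
\Ex[X_{12}W_{12}]\geq\Ex F\big(\zeta^T\zeta'/\sqrt D\big)-2B\,\Prob\big(\phi_\omega(\zeta)>M\big).
\]
The products $\zeta_i\zeta'_i$ have mean $\tau$, variance $1+\tau^2$ and bounded fourth moments. By Lyapunov's central limit theorem, $\zeta^T\zeta'/\sqrt D$ converges in law to $\xi+\lambda$. Finally,
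\[
\ln\phi_\omega(\zeta)=-\frac D2\ln(1-\tau)+\frac{\|\zeta\|^2-\|\nu\|^2}{2}.
\]
The first term is $(1-\eta+o(1))L$. The second has mean zero and variance $\tau D=O(L)$. As $\ln M=(1-\eta/2)L$, Chebyshev's inequality gives $\Prob(\phi_\omega(\zeta)>M)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define
\[
Y\doteq usI+(1+2\eta)J-W.
\]
We first show that $Y\in\K(V)$ with high probability. Equip $\R^m$ with the norm $\|\cdot\|_1+\sqrt s\,\|\cdot\|$. Spread vectors have norm at most $1+\sqrt C$, and on them the function $d\mapsto d^TYd$ is Lipschitz with constant $2B+2u\sqrt C$. In each of the $N$ subspaces, take an $\eta/(2B+2u\sqrt C)$-net of the spread vectors. The union $\mathcal D$ of these nets has at most $Ne^{O(h)}\leq\exp((1+o(1))sL)$ points.

Let $\mathcal G$ be the event of Lemma~\ref{lem:key} for this set. On $\mathcal G$ we have $d^TYd\geq\eta$ for all $d\in\mathcal D$, and so $d^TYd\geq0$ for every spread $d$ in the subspaces. If $d\in\Delta_m$ is not spread, then $d^TYd\geq us\|d\|^2-B>0$. Hence $Y\in\K(V)$ on $\mathcal G$.

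Let $X$ be given by Lemma~\ref{lem:witness}, and write $\theta\doteq\theta(\K(V))$. On $\mathcal G$, Lemma~\ref{lem:basic} item 1 gives $-\langle X,Y\rangle\leq\theta\|X\|_F\|Y\|_F$. Outside $\mathcal G$, we still have $-\langle X,Y\rangle\leq\langle X,W\rangle\leq Bm\|X\|_F$. Since $\Prob(\mathcal G)\to1$ and $\Ex\|X\|_F^2=O(m^2)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:avg}
-\Ex\langle X,Y\rangle\leq\theta\,\big(\Ex\|X\|_F^2\big)^{1/2}\big(\Ex\|Y\|_F^2\big)^{1/2}+o(m^2).
\end{equation}
Put
\[
\alpha\doteq\Ex F(\xi+\lambda)-1-2\eta,\qquad\sigma^2\doteq\Ex(F(\xi)-1-2\eta)^2.
\]
By Lemma~\ref{lem:witness}, the left-hand side of \eqref{eq:avg} is at least $(\alpha-o(1))m^2$. The diagonal entries of $Y$ are $us+O(1)$, and $\Ex Y_{12}^2\to\sigma^2$ by the central limit theorem. Thus $\Ex\|Y\|_F^2\sim m^2(\sigma^2+u^2s^2/m)$, and
\begin{equation}\label{eq:almost}
\theta\geq\frac{\alpha-o(1)}{e^{\lambda^2/2}\sqrt{\sigma^2+u^2s^2/m}}.
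\end{equation}

It suffices to prove the theorem along subsequences on which $s/\sqrt m\to c\in(0,\infty]$. In \eqref{eq:almost}, let first $m\to\infty$, and then $B\to\infty$ and $\eta\to0$. In the second limit, $\alpha$, $\sigma^2$ and $u$ all tend to $u_0\doteq e^{\lambda^2}-1$, which can be any positive number. If $c<\infty$, we obtain
\[
\liminf\theta\geq\big[(1+u_0)(u_0^{-1}+c^2)\big]^{-1/2},
\]
and the choice $u_0=1/c$ makes the right-hand side equal to $1/(1+c)$. If $c=\infty$, we obtain $\liminf\theta s/\sqrt m\geq(1+u_0)^{-1/2}$, and we let $u_0\to0$.
\end{proof}

\subsection{The optimal error}

\begin{theorem}\label{thm:main}
Let $r=r_m\in\N$ satisfy $r=o(m)$. As $m\to\infty$,
\[
\theta(\OC^m_r)\sim\frac{1}{\sqrt{1+r^2/m}}\qquad\text{and}\qquad\theta_m(\ell^m_r)\sim\frac{1}{1+r/\sqrt m}.
\]
In particular, $\theta(\OC^m_r)/\theta_m(\ell^m_r)\leq\sqrt2+o(1)$, and this ratio tends to $\sqrt2$ when $r\sim\sqrt m$.
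\end{theorem}

\begin{proof}
The first formula follows from Theorem~\ref{thm:grid}. For the second, we may assume that $r/\sqrt m\to c\in[0,\infty]$.

If $c=0$ or $c=\infty$, the grid itself gives the upper bound. Suppose that $0<c<\infty$. The set $\delta^m_r\setminus\delta^m_{r-1}$ contains the $\binom m{r+2}$ uniform vectors with support of size $r+2$. For large $m$, this number exceeds $|V_m|$, by Lemma~\ref{lem:rankone}. Hence $\OC^m_{r-1}\cap\K(V_m)$ is defined by at most $\ell^m_r$ inequalities, and Theorem~\ref{thm:better} gives the upper bound.

If $c>0$, the lower bound follows from Lemma~\ref{lem:basic} item 3, \eqref{eq:count}, and Theorem~\ref{thm:lower} with $s=r+2$, $h=1$ and $N=m^2\ell^m_r$. If $c=0$, comparison with level $\lceil c'\sqrt m\rceil$ gives $\liminf\theta_m(\ell^m_r)\geq1/(1+c')$ for every $c'>0$.

The last assertion holds because $(1+t)/\sqrt{1+t^2}\leq\sqrt2$, with equality at $t=1$.
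\end{proof}

The proof of the lower bound is unchanged for any $h=o(\sqrt m\ln m)$. So it also applies to $\ell^m_r$ constraints of the form $U_j^TYU_j\in\CC^h$, with $U_j\in\R^{m\times h}_+$. The case $h=2$ gives second-order cone constraints, dual to those of \cite{GPS}.

\begin{corollary}\label{cor:eps}
Fix $\varepsilon\in(0,1)$. Let $N_{\rm opt}$ be the least number of linear inequalities defining an outer approximation of $\CC^m$ with error at most $\varepsilon$. Let $N_{\rm grid}$ be the least $\ell^m_r$ with $\theta(\OC^m_r)\leq\varepsilon$. As $m\to\infty$,
\[
\ln N_{\rm opt}\sim\frac12\Big(\frac1\varepsilon-1\Big)\sqrt m\ln m,\qquad
\ln N_{\rm grid}\sim\frac12\sqrt{\frac1{\varepsilon^2}-1}\,\sqrt m\ln m.
\]
\end{corollary}

\begin{proof}
For fixed $c>0$ and $r=\lceil c\sqrt m\rceil$, \eqref{eq:count} gives $\ln\ell^m_r\sim\frac c2\sqrt m\ln m$. Apply Theorem~\ref{thm:main} with $c$ on either side of $\varepsilon^{-1}-1$ and of $\sqrt{\varepsilon^{-2}-1}$, respectively, and use monotonicity.
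\end{proof}

Two consequences for the method of \cite{FGHM} follow, for fixed $\varepsilon\in(0,1)$. First, by Lemma~\ref{lem:basic} item 2, an outer approximation that reproduces every projection to within $\varepsilon\|Y\|_F$ needs $\exp(\Theta(\sqrt m\ln m))$ inequalities, and a number of this order suffices. Second, suppose that the cones are fixed in advance and that each brings polynomially many new inequalities. Then, in the setting of Proposition~\ref{prop:alg}, some instance needs at least
\[
\exp\Big(\big(\tfrac12-o(1)\big)\big(\tfrac1\varepsilon-1\big)\sqrt m\ln m\Big)
\]
outer iterations before an iterate comes within $\varepsilon$ of the feasible set.

For higher levels, standard rounding and covering arguments give the comparison up to a constant.

\begin{proposition}\label{prop:large}
There is an absolute constant $C_0$ such that $\theta(\OC^m_r)\leq C_0\,\theta_m(\ell^m_r)$ for all $m\geq2$ and $0\leq r\leq2^m$.
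\end{proposition}

\begin{proof}
Write $s=r+2$. We first show that
\begin{equation}\label{eq:large}
\theta(\OC^m_r)\leq\frac{m^{3/2}}{s^2}\quad\text{if }s\geq2m,\qquad\qquad
\theta_m(N)\geq\frac{N^{-2/(m-1)}}{81\sqrt m}\quad\text{for all }N\geq1.
\end{equation}

Let $s\geq2m$ and $x\in\Delta_m$. Round the entries of $sx/2$ independently to adjacent integers, preserving their means. The result $w$ has $\one^Tw\leq s$, so $ww^T\in(\OC^m_r)^*$. The matrix $\Ex[ww^T]-(s^2/4)xx^T$ is diagonal with entries in $[0,1/4]$. Hence $\dist(xx^T,(\OC^m_r)^*)\leq\sqrt m/s^2$. Any $X\in(\CC^m)^*$ is a nonnegative combination of such matrices $xx^T$ with total weight $\one^TX\one\leq m\|X\|_F$. This proves the first bound.

For the second, Lemma~\ref{lem:basic} item 3 reduces us to a cone $\K(V)$, where $V$ consists of at most $m^2N$ nonnegative unit vectors. Put $\gamma\doteq N^{-1/(m-1)}/9$. A spherical cap of angular radius $\arcsin\gamma$ has normalized measure at most $\gamma^{m-1}/2$ \cite[Section 5.1]{AS}. The caps centered at $V$ therefore have total measure at most $m^29^{1-m}/2<2^{-m}$, and they miss some unit vector $x\geq0$. Then $Y\doteq(1-\gamma^2)I-xx^T$ belongs to $\K(V)$, with $x^TYx=-\gamma^2$ and $\|Y\|_F\leq\sqrt m$. This proves \eqref{eq:large}.

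Suppose now that the ratio $\theta(\OC^m_r)/\theta_m(\ell^m_r)$ tends to infinity along a sequence of pairs with $r\leq2^m$. Each ratio is finite, so $m\to\infty$. By Theorem~\ref{thm:main}, $s/m$ is bounded away from zero. Theorem~\ref{thm:grid} and \eqref{eq:large} then give $\theta(\OC^m_r)=O(m^{3/2}/s^2)$. On the other hand, $\ell^m_r\leq(e(1+s/m))^m$ and $r\leq2^m$ imply $(\ell^m_r)^{1/(m-1)}=O(s/m)$. By \eqref{eq:large}, $\theta_m(\ell^m_r)=\Omega(m^{3/2}/s^2)$, a contradiction.
\end{proof}

\section{Concluding Remarks}

In the Frobenius norm and for large $m$, Y{\i}ld{\i}r{\i}m's grid gives no worst-case accuracy until its level reaches the order of $\sqrt m$. A different list of inequalities cannot remove this cost. For $r=o(m)$, the best list of the same length lowers the error by a factor of at most $\sqrt2+o(1)$. At a fixed error $\varepsilon$, it shortens the list from $N_{\rm grid}$ to $N_{\rm grid}^{\,a+o(1)}$, where $a=\sqrt{(1-\varepsilon)/(1+\varepsilon)}$. A substantially better worst-case guarantee for the method of \cite{FGHM} would therefore need something outside this model, such as cuts that depend on the iterates or cones described with auxiliary variables. We have not determined how much auxiliary variables can help, nor the exact constant for the projection error in Lemma~\ref{lem:basic} item 2.

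\end{document}
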